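# Slow Rate of Sparse Neural Additive Models: A Short Proof via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse neural additive model (SNAM) of Xu, Bu, Chaudhari and Barnett fits one sub-network per feature under a Group LASSO constraint. Its main guarantee is a slow rate: if the model overfits, its estimation error is $O(1/\sqrt n)$, even for a non-parametric truth. We prove this rate in a few lines by projecting the noise onto the span of the random features and the truth. The argument needs no norm duality, maximal inequality or union bound, and it gives the faster rate $\sigma^2(M+1)/n$ for $M$ random features.

The stated finite-sample inequality is false without a further condition, so it cannot be proved in its literal generality. We prove it, with its original constants, whenever $\sqrt n\sum_j c_j\ge 5\sigma(M+1)$, where $c_j$ bounds the $j$-th effect. With the moment convention of the original proof, this range is optimal up to a factor depending only on the confidence level. We also prove a corrected inequality for every $n$.

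## 1 Introduction

Neural additive models are easy to interpret because each feature reaches the output through its own sub-network. Xu et al. [1] add a group penalty that can switch whole sub-networks off. Their central result is the slow rate [1, Theorem 4.3], on which they base their asymptotic theory. All references to [1] are to the arXiv version.

Their proof follows the analysis of the LASSO. It splits the error over sub-networks, separates the truth from the fit, and controls the two parts by different probability bounds. Is this decomposition needed? Does a non-parametric truth force a slow rate? For which sample sizes is the stated inequality true?

This paper makes three contributions.

1. We give a short proof that treats the truth as one more column of the design. It yields a $1/n$ rate under fewer hypotheses, and hence the original inequality above an explicit sample size (Theorem 4.1).
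2. We prove a corrected slow rate for all sample sizes (Theorem 4.2), and we extend both results to noise of finite variance (Corollary 4.3).
3. We show by counterexample that a restriction or a correction is necessary (Proposition 4.4). The support recovery theorem of [1] also needs a correction, which we supply (Proposition 4.5).

We work with the model
$$\mathbf y=\mathbf f+\boldsymbol\epsilon,\qquad \mathbf f=\sum_{j=1}^p f_j(\mathbf X_j)\in\mathbb R^n,$$
where the rows of $\mathbf X$ are i.i.d. The noise is sub-Gaussian with parameter $\sigma>0$:
$$\mathbb E\big[e^{\langle \mathbf a,\boldsymbol\epsilon\rangle}\mid \mathbf X\big]\le e^{\sigma^2\|\mathbf a\|_2^2/2}\quad\text{for all }\mathbf a\in\mathbb R^n.\tag{1}$$
This covers independent $SG(\sigma^2)$ errors that are independent of $\mathbf X$. Expanding (1) at $\mathbf a=0$ gives
$$\mathbb E\big[\langle \mathbf a,\boldsymbol\epsilon\rangle^2\mid\mathbf X\big]\le\sigma^2\|\mathbf a\|_2^2.\tag{2}$$

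## 2 Least Squares Rates in a Nutshell

One classical route to an error bound uses the constraint. Hölder's inequality reduces the problem to the largest correlation between the noise and a feature, which a maximal inequality then controls. The shortest account we know is Chatterjee's [2, Theorem 2], for the LASSO with a linear truth. The Group LASSO is treated through its dual norm in, for example, [6]. The proof in [1] takes this route, as does our Theorem 4.2.

The other route uses the dimension. The noise is projected onto the column space of the design, as in Rigollet and Hütter [3, Sections 2.2 and 3.1]. Theorem 4.1 adapts this textbook argument. What we add is the observation that, once $\mathbf f$ is adjoined to the columns, the overfitting assumption of [1] is all that the argument needs.

| Proof | Non-parametric truth | Uses the constraint | Uses bounds on the effects | Maximum over features | Rate in $n$ |
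|---|---|---|---|---|---|
| Chatterjee [2] | No | Yes | Yes | Yes | $n^{-1/2}$ |
| Xu et al. [1] | Yes | Yes | Yes | Yes | $n^{-1/2}$ |
| Theorem 4.1 | Yes | No | No | No | $n^{-1}$ |

*Table 1: Ingredients of the proofs. We know of no earlier proof of the SNAM bound other than that in [1].*

Our one tail bound, Lemma A.1, is of a standard kind, and finer bounds appear in [4]. Its proof uses the hyperbolic cosine of a norm, a device familiar from Pinelis [5].

## 3 SNAM: Model and Original Claim

### 3.1 Random Features and Overfitting

The hidden weights are frozen, so the $j$-th sub-network is a fixed map $g_j:\mathbb R\to\mathbb R^{m_j}$ followed by a trainable linear layer. Write
$$\mathbf G_j=g_j(\mathbf X_j)\in\mathbb R^{n\times m_j},\qquad \mathbf G=[\mathbf G_1,\dots,\mathbf G_p],\qquad M=\sum_j m_j.$$
The estimator and its estimation error are
$$\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\sum_j\|\boldsymbol\theta_j\|_2\le\mu}\|\mathbf y-\mathbf G\boldsymbol\theta\|_2^2,\qquad \mathcal E=\frac1n\|\mathbf G\hat{\boldsymbol\theta}-\mathbf f\|_2^2.\tag{3}$$

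**Assumption 3.1 (Overfitting).** $\|\mathbf y-\mathbf G\hat{\boldsymbol\theta}\|_2\le\|\boldsymbol\epsilon\|_2$.

This assumption is an event. We say that a bound holds under it with probability at least $1-\delta$ if the probability that the model overfits and the bound fails is at most $\delta$. When the model overfits almost surely, this is the usual meaning.

### 3.2 The Stated Inequality

Suppose that $|f_j|\le c_j$, and put $C=\sum_jc_j$. Let $\delta_1,\delta_2>0$ with $\delta_1+\delta_2<1$. Under Assumption 3.1 and full column rank of $\mathbf G$, [1, Theorem 4.3] asserts that with probability at least $1-\delta_1-\delta_2$,
$$\mathcal E\le B:=\frac{2\sigma}{\sqrt n}\left(\frac{C}{\sqrt{\delta_2}}+\mu\max_j\sqrt{v_j}\sqrt{2\log(m_j/\delta_1)}\right).\tag{$\star$}$$

In [1], $v_j$ is written $\mathbb E g_j^2$. Since $g_j$ is a vector, this has two meanings. The *coordinate* reading is the (largest) second moment of a single neuron, and it is the one used in the proof in [1]. The *Euclidean* reading is $\mathbb E\|g_j\|_2^2$. The expectation in [1] is over the population, but we also consider sample averages. By "every reading" we mean all four combinations.

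## 4 Non-Asymptotic Analysis

We first state the upper bounds and then show why they take this form. The proofs are in Appendix A.

### 4.1 Slow Rate via Projection

**Theorem 4.1.** *Under Assumption 3.1, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E\le\frac{8\sigma^2(M+1)\log(2/\delta)}{n}.\tag{4}$$
*Consequently, if $C\sqrt n\ge5\sigma(M+1)$, then $(\star)$ holds with probability at least $1-\delta_2$, for every choice of $\mu,\delta_1,\delta_2$ and under every reading.*

The bound (4) requires neither full rank nor bounded effects. It applies to any $\hat{\boldsymbol\theta}$ that overfits, whatever penalty or optimizer produced it.

With population moments and full rank, $B\to\infty$ as $\mu\to\infty$. Thus (4) also gives $(\star)$ at every sample size for all sufficiently large $\mu$. Increasing $\mu$ preserves Assumption 3.1.

For arbitrary $n$ and $\mu$, the following version holds.

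**Theorem 4.2.** *Let $\hat v_j=\frac1n\sum_i\|g_j(X_{ij})\|_2^2$. Under Assumption 3.1 and $|f_j|\le c_j$, with probability at least $1-\delta_1-\delta_2$,*
$$\mathcal E\le\frac{2\sigma}{\sqrt n}\left(\frac C{\sqrt{\delta_2}}+\mu\max_j\sqrt{\hat v_j}\sqrt{2\log(2p/\delta_1)}\right).$$
*In particular, if every $m_j\ge2p$, then $(\star)$ holds for all $n$ with $v_j=\hat v_j$.*

As in [1], the condition on the noise can be weakened.

**Corollary 4.3.** *Assume only (2) in place of (1). Under Assumption 3.1, with probability at least $1-\delta$,*
$$\mathcal E\le\frac{4\sigma^2(M+1)}{n\delta}.$$
*Hence both $(\star)$ and the bound of [1, Corollary 4.4] hold with probability at least $1-\delta_2$ once $C\sqrt{n\delta_2}\ge2\sigma(M+1)$. For every $n$, if $|f_j|\le c_j$, then with probability at least $1-\delta_1-\delta_2$,*
$$\mathcal E\le\frac{2\sigma}{\sqrt n}\left(\frac C{\sqrt{\delta_2}}+\mu\sqrt{\frac{\sum_j\mathbb E\|g_j\|_2^2}{\delta_1}}\right).$$

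### 4.2 Necessity of the Changes

The proof in [1] twice uses $|\langle\mathbf a,\mathbf b\rangle|\le\|\mathbf a\|_\infty\|\mathbf b\|_2$, which fails for $\mathbf a=\mathbf b=(1,1)$. It also treats a population variance as a sub-Gaussian parameter, and it omits a union bound over $j$. These gaps affect the statement itself.

**Proposition 4.4.** *There are models in which overfitting and full rank hold almost surely and the following occur.*

*(a) With population moments, $(\star)$ fails with probability greater than $\delta_1+\delta_2$ for suitable $\delta_1,\delta_2$, already when $n=p=m_1=1$.*

*(b) Fix $\delta_1,\delta_2$. For all large $M$, and all $n$ large enough given $M$, the population coordinate reading of $(\star)$ fails with probability greater than $\delta_1+\delta_2$, although $C\sqrt n=\sqrt{\delta_2}\,\sigma M/8$.*

*(c) Fix $\delta_1,\delta_2$ and $K>0$. Under every reading, $\mathcal E>KB$ with probability greater than $\delta_1+\delta_2$.*

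Part (a) explains the sample moments in Theorem 4.2. Part (b) shows that the threshold in Theorem 4.1 has the right order for the coordinate reading. The proof of (c) shows that the factor $\sqrt{\log p}$ in Theorem 4.2 is needed.

### 4.3 Exact Support Recovery

In this subsection, $\hat{\boldsymbol\theta}$ minimizes the penalized objective
$$\tfrac12\|\mathbf y-\mathbf G\boldsymbol\theta\|_2^2+\lambda\sum_j\|\boldsymbol\theta_j\|_2,\qquad\lambda>0.$$
Let $S=\{j:f_j\ne0\}$. As in [1], assume that $\mathbf G$ has full column rank and that the minimizer restricted to the groups in $S$ has no zero group.

Under the further condition $\|(\mathbf G_S^\top\mathbf G_S)^{-1}\mathbf G_S^\top\mathbf G_j\|_2\le1-\gamma$ for $j\notin S$, [1, Theorem 4.7] asserts exact recovery whenever $\lambda>\max_{j\notin S}\|\mathbf G_j^\top\|_\infty\|\mathbf y\|_\infty/\gamma$.

**Proposition 4.5.** *That assertion is false. However, $\{j:\hat{\boldsymbol\theta}_j\neq0\}=S$ holds, with no incoherence condition, if*
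$$\lambda>\max_{j\notin S}\|\mathbf G_j\|_2\,\|\mathbf y\|_2,$$
*where $\|\mathbf G_j\|_2$ is the operator norm.*

This is a crude group version of the safe screening rule of El Ghaoui et al. [7]. It is restrictive: its hypotheses can hold together only if the relevant blocks have larger norms than the irrelevant ones.

## 5 Discussion

Under the overfitting assumption, a non-parametric truth costs one extra dimension, and the slow rate follows without using group sparsity. The constraint becomes useful when $M$ is large relative to $\sqrt n$, where Theorem 4.2 can improve on (4).

The proof also shows how strong the assumption is. By (4), a model can overfit with high probability only if $\mathbf f$ typically lies within $O(\sigma\sqrt M)$ of the column space of $\mathbf G$. It would be useful to know which widths guarantee this for natural classes of effects. We have not treated the out-of-sample statements of [1, Section 5], or networks whose hidden layers are trained.

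## References

[1] S. Xu, Z. Bu, P. Chaudhari and I. J. Barnett. Sparse neural additive model: interpretable deep learning with feature selection via group sparsity. arXiv:2202.12482, 2022. Conference version in ECML PKDD 2023.

[2] S. Chatterjee. Assumptionless consistency of the Lasso. arXiv:1303.5817, 2013.

[3] P. Rigollet and J.-C. Hütter. High-dimensional statistics. Lecture notes, arXiv:2310.19244, 2023.

[4] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17(52), 2012.

[5] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4), 1994.

[6] K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics* 39(4), 2011.

[7] L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.

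## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *If the matrix $\mathbf A$ is determined by $\mathbf X$, then with probability at least $1-\delta$,*
$$\|\mathbf A^\top\boldsymbol\epsilon\|_2\le\sigma\|\mathbf A\|_F\sqrt{2\log(2/\delta)}.$$

*Proof.* Condition on $\mathbf X$. We may assume that $\sigma=\|\mathbf A\|_F=1$ and that the columns $\mathbf a_k$ are non-zero. Put $Z_k=\langle\mathbf a_k,\boldsymbol\epsilon\rangle/\|\mathbf a_k\|_2$, so that $\|\mathbf A^\top\boldsymbol\epsilon\|_2^2=\sum_k\|\mathbf a_k\|_2^2Z_k^2$ is a convex combination. The function $s\mapsto\cosh(t\sqrt s)$ is convex on $[0,\infty)$, because its power series has non-negative coefficients. By (1),
$$\mathbb E\cosh\big(t\|\mathbf A^\top\boldsymbol\epsilon\|_2\big)\le\sum_k\|\mathbf a_k\|_2^2\,\mathbb E\cosh(tZ_k)\le e^{t^2/2}.$$
For $t>0$, Markov's inequality gives $\mathbb P(\|\mathbf A^\top\boldsymbol\epsilon\|_2>t)\le e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}$. ∎

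*Proof of the theorem.* Let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf f$ and the columns of $\mathbf G$. It is determined by $\mathbf X$, and $\|\mathbf P\|_F^2=\operatorname{rank}\mathbf P\le M+1$.

The vector $\boldsymbol\Delta=\mathbf G\hat{\boldsymbol\theta}-\mathbf f$ lies in this span. Assumption 3.1 says that $\|\boldsymbol\epsilon-\boldsymbol\Delta\|_2^2\le\|\boldsymbol\epsilon\|_2^2$, so
$$\|\boldsymbol\Delta\|_2^2\le2\langle\boldsymbol\epsilon,\boldsymbol\Delta\rangle=2\langle\mathbf P\boldsymbol\epsilon,\boldsymbol\Delta\rangle\le2\|\mathbf P\boldsymbol\epsilon\|_2\|\boldsymbol\Delta\|_2.\tag{5}$$
Thus $n\mathcal E\le4\|\mathbf P\boldsymbol\epsilon\|_2^2$, and Lemma A.1 gives (4).

For the second claim, take $\delta=\delta_2$ and use $\sqrt\delta\log(2/\delta)\le2\sqrt2/e<5/4$:
$$\mathcal E\le\frac{10\sigma^2(M+1)}{n\sqrt{\delta_2}}\le\frac{2\sigma C}{\sqrt{n\delta_2}}\le B.\qquad∎$$

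### A.2 Proof of Theorem 4.2

The first inequality in (5), Cauchy–Schwarz in each group, and the constraint in (3) give
$$n\mathcal E\le2|\langle\boldsymbol\epsilon,\mathbf f\rangle|+2\mu\max_j\|\mathbf G_j^\top\boldsymbol\epsilon\|_2.\tag{6}$$
Since $\|\mathbf f\|_2\le C\sqrt n$, (2) and Markov's inequality give $|\langle\boldsymbol\epsilon,\mathbf f\rangle|\le\sigma C\sqrt{n/\delta_2}$ with probability at least $1-\delta_2$. Apply Lemma A.1 to each $\mathbf G_j$ with $\delta=\delta_1/p$, noting that $\|\mathbf G_j\|_F^2=n\hat v_j$. A union bound and (6) finish the proof. ∎

### A.3 Proof of Corollary 4.3

Summing (2) over columns gives $\mathbb E[\|\mathbf A^\top\boldsymbol\epsilon\|_2^2\mid\mathbf X]\le\sigma^2\|\mathbf A\|_F^2$. With $\mathbf A=\mathbf P$, Markov's inequality and (5) give the first bound. For $\delta=\delta_2$ and the stated range of $n$, that bound is at most $2\sigma C/\sqrt{n\delta_2}$. This is the first of the two non-negative terms in both $(\star)$ and [1, Corollary 4.4].

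With $\mathbf A=\mathbf G$, Markov's inequality gives, with probability at least $1-\delta_1$,
$$\max_j\|\mathbf G_j^\top\boldsymbol\epsilon\|_2^2\le\|\mathbf G^\top\boldsymbol\epsilon\|_2^2\le \frac{n\sigma^2}{\delta_1}\sum_j\mathbb E\|g_j\|_2^2.$$
Insert this in (6), and bound $\langle\boldsymbol\epsilon,\mathbf f\rangle$ as in A.2. ∎

### A.4 Proof of Proposition 4.4

In each example $\sigma=1$ and all $f_j=0$. Assumption 3.1 then always holds, because $\boldsymbol\theta=0$ is feasible.

**(a)** Take $g_1(x)=x$, $\mu=1$, $C=0$, and let $\epsilon$ be a uniform random sign. Independently, let $X=1$ with probability $q$ and $X=\sqrt q$ otherwise. Set $\delta_1=\delta_2=q/3$. Then $v_1\le2q$, so
$$B\le4\sqrt{q\log(3/q)}<1$$
for small $q$. When $X=1$, we have $\hat\theta=\epsilon$ and $\mathcal E=1$. This has probability $q>\delta_1+\delta_2$.

**Setup for (b) and (c).** Let $\boldsymbol\epsilon\sim N(0,\mathbf I_n)$ and, independently, let $T_1,\dots,T_n$ be i.i.d. uniform on $[0,\pi]$. Let $\boldsymbol\Phi$ have rows $\phi(T_i)$, where
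$$\phi(t)=\sqrt2\,(\cos t,\cos 2t,\dots,\cos dt),\qquad\mathbb E\,\phi\phi^\top=\mathbf I_d.$$
A non-zero combination of these cosines has finitely many zeros in $[0,\pi]$. Hence $\boldsymbol\Phi$ has rank $d$ almost surely when $n\ge d$.

Write $\boldsymbol\Phi\mathbf b$ for the projection of $\boldsymbol\epsilon$ onto the column space of $\boldsymbol\Phi$, so that $\|\boldsymbol\Phi\mathbf b\|_2^2\sim\chi^2_d$. By Chebyshev's inequality and the law of large numbers, the event
$$H=\Big\{\tfrac d2\le\|\boldsymbol\Phi\mathbf b\|_2^2\le\tfrac{3d}2,\quad\boldsymbol\Phi^\top\boldsymbol\Phi\succeq\tfrac{3n}8\mathbf I_d\Big\}$$
has probability at least $1-8/d-o(1)$ as $n\to\infty$ with $d$ fixed. On $H$ we have $\|\mathbf b\|_2\le2\sqrt{d/n}$. We take $d$ large enough that $1-8/d>\delta_1+\delta_2$.

**(b)** Take $p=1$, $X_{i1}=T_i$ and $g_1=\phi$, so that $M=d$ and $v_1=1$. Set $\mu=2\sqrt{d/n}$ and $C=\frac d8\sqrt{\delta_2/n}$. On $H$ the least squares solution $\mathbf b$ is feasible, so $n\mathcal E\ge d/2$. But for large $d$,
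$$nB=\frac d4+4\sqrt{2d\log(d/\delta_1)}<\frac d2.$$

**(c)** Let the columns $\mathbf u_1,\dots,\mathbf u_p$ of $\mathbf U$ form a maximal set of unit vectors in $\mathbb R^d$ with pairwise distances greater than $1$. Comparing volumes gives $p\le3^d$. By maximality, every unit vector has inner product at least $1/2$ with some $\mathbf u_j$. The convex hull of the $\mathbf u_j$ therefore contains the ball of radius $1/2$ about the origin.

Take $m_j=1$, $g_j(x)=x$, $C=0$, $\mu=4\sqrt{d/n}$, and
$$\mathbf G=\mathbf X=\boldsymbol\Phi\mathbf U+\mathbf W/n,$$
where $\mathbf W$ is an independent matrix of i.i.d. uniform $[-1,1]$ entries. The rows of $\mathbf X$ are i.i.d. with a density, so $\mathbf G$ has full column rank almost surely for $n\ge p$. Every feasible $\boldsymbol\theta$ satisfies
$$\|\mathbf G\boldsymbol\theta-\boldsymbol\Phi\mathbf U\boldsymbol\theta\|_2\le\tau:=4\sqrt d/n.$$

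On $H$, some feasible $\boldsymbol\theta$ has $\mathbf U\boldsymbol\theta=\mathbf b$. Optimality of $\hat{\boldsymbol\theta}$ then gives
$$\|\boldsymbol\epsilon-\boldsymbol\Phi\mathbf U\hat{\boldsymbol\theta}\|_2\le\|\boldsymbol\epsilon-\boldsymbol\Phi\mathbf b\|_2+2\tau.$$
By Pythagoras' theorem,
$$\|\boldsymbol\Phi\mathbf U\hat{\boldsymbol\theta}-\boldsymbol\Phi\mathbf b\|_2^2\le4\tau\|\boldsymbol\epsilon\|_2+4\tau^2,$$
and the right side tends to $0$ in probability as $n\to\infty$. Also, each $v_j\to1$ in probability under every reading.

Hence, with probability at least $1-8/d-o(1)$, all $v_j\le2$ and
$$n\mathcal E\ge d/4,\qquad nB\le16\sqrt{d\log(1/\delta_1)}.$$
Taking first $d$ and then $n$ large gives $\mathcal E>KB$. Since $p\le3^d$, the same event gives $\mathcal E\ge\frac{\mu}{17}\sqrt{(\log p)/n}$. ∎

### A.5 Proof of Proposition 4.5

For the counterexample, let $\mathbf G=\operatorname{diag}(2,1,1)$. Its first column is $\mathbf G_1$, and the other two form $\mathbf G_2$. Take $S=\{1\}$, $\mathbf f=(1,0,0)^\top$, $\mathbf y=(1,1,1)^\top$ and $\lambda=1.2$.

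The blocks are orthogonal, so we may take $\gamma=1$. The asserted threshold is then $1$, whether $\|\cdot\|_\infty$ denotes the largest row sum or the largest column sum. The objective separates over the groups, and group $j$ is non-zero exactly when $\|\mathbf G_j^\top\mathbf y\|_2>\lambda$. These norms are $2$ and $\sqrt2$. So all the hypotheses hold, and yet the irrelevant group is selected. The inequalities are strict, so the same happens for all nearby $\mathbf y$.

For the positive statement, comparing the objective with its value at $\boldsymbol\theta=0$ gives $\|\mathbf y-\mathbf G\hat{\boldsymbol\theta}\|_2\le\|\mathbf y\|_2$. If $\hat{\boldsymbol\theta}_j\ne0$, the gradient in that group vanishes, and so
$$\lambda=\|\mathbf G_j^\top(\mathbf y-\mathbf G\hat{\boldsymbol\theta})\|_2\le\|\mathbf G_j\|_2\|\mathbf y\|_2.$$
Therefore $\hat{\boldsymbol\theta}_j=0$ for all $j\notin S$. It follows that $\hat{\boldsymbol\theta}_S$ is the restricted minimizer, which is unique by full rank and has no zero group by assumption. ∎
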